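# Almost Sure Rates of Convergence of the Query Points in Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu and Ghosh (2017) state polynomial rates of convergence for the points proposed by $\xi$-greedy Thompson Sampling, which spends a fixed fraction of its evaluations uniformly over the domain. We ask what remains possible when every evaluation counts. For each nondegenerate stationary prior of infinite rank, no algorithm has query points that converge almost surely to the maximizer at a polynomial rate. They can be made to converge if and only if the kernel's function space has unique continuation, which excludes all Matérn kernels. For smooth kernels we characterize the attainable rates by a series test. The RBF kernel admits every subpolynomial rate, and another explicit kernel has optimal rate $1/\log t$. Finally, we confine the exploration of Thompson Sampling to the radius $t^{-\gamma\log\log\log t/\log\log t}$. With the RBF kernel, its proposals converge at the rate $t^{-1/2+o(1)}$ if $\gamma<1/2$, and at no polynomial rate if $\gamma>1/2$.

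## 1 Introduction

Let $f$ be a sample path of a centered Gaussian Process (GP) on $\mathcal X=[0,1]^d$, and let
$$x^*=\operatorname*{argmax}_{x\in\mathcal X}f(x).$$
In round $t$ an algorithm picks a query point $x^t\in\mathcal X$ and sees $y^t=f(x^t)+\epsilon^t$. The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$. We ask how fast $x^t$ can approach $x^*$ with probability one.

The question comes from Basu and Ghosh (2017). Their algorithm computes the maximizer $a^t$ of a posterior draw. For large $t$ they state the bound
$$P(\|a^t-x^*\|>\epsilon)\le C\,t^{d/2}\delta_\epsilon^{-d}e^{-c\delta_\epsilon^2t},\qquad \delta_\epsilon=\inf_{\|x-x^*\|>\epsilon}\big(f(x^*)-f(x)\big),\tag{1}$$
and they derive polynomial rates from it. However, with probability $\xi$ the algorithm discards $a^t$ and evaluates a uniform point of $\mathcal X$, so its query points never converge. In their application, a live news feed, users experience every query point. The natural improvement of (1) would therefore cover $x^t$ itself.

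Existing guarantees do not give this. Regret bounds (Scarlett, 2018; Takeno and Iwazaki, 2026) allow infinitely many distant queries, and Wang et al. (2026) bound the best query of noiseless Thompson Sampling. For a quadratic objective, Pearlmutter (2005) found that the queries of an unbiased procedure have optimal root mean square error of order $t^{-1/4}$. Elimination methods control all late queries, but fail with a prescribed probability (Cai et al., 2021; Liu et al., 2024). With finitely many independent arms some such failure is unavoidable, since an abandoned arm may have been the best one (Rothschild, 1974; Lai and Robbins, 1985; Dann et al., 2017).

On a continuum, nearby observations can reveal distant values. Aghion et al. (1991) used this to obtain complete learning of analytic payoffs without noise, and Levinson and McKean (1964) studied when a stationary process is determined by its germ. Noiseless optimization of all continuous functions requires dense queries (Törn and Žilinskas, 1989). Expected improvement produces dense queries for Matérn kernels (Vazquez and Bect, 2010), but need not do so for the RBF kernel (Yarotsky, 2013).

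We determine when noisy queries can converge almost surely and, for smooth kernels, at which rates. We know of no earlier characterization of either. The lower bound hides a perturbation behind a high-order zero placed at $x^*$. Since $x^*$ depends on $f$, the main step is to show that the perturbed function is still typical for the prior. The upper bound learns all of $f$ from a shrinking neighborhood of one point.

Section 2 states the results, Section 3 lists the lemmas, and Section 4 proves the theorems. Section 5 treats specific kernels and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Query Policies and The Main Results

### 2.1 Stationary Kernels and Their Function Spaces

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$ and $B(x,r)$ for its closed balls. The prior $\Pi$ has covariance $k(x-x')$, where $k(u)=\int e^{i\omega^Tu}\mu(d\omega)$ for a finite symmetric measure $\mu$. The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions on $\mathbb R^d$ of the form
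$$h(u)=\int e^{i\omega^Tu}\varphi(\omega)\,\mu(d\omega),\qquad \|h\|_{\mathcal H}=\|\varphi\|_{L^2(\mu)}<\infty .$$
Translations and the reflection $u\mapsto-u$ act isometrically on $\mathcal H$. Compactly supported $\varphi$ give a dense subspace $\mathcal H_0$ of entire functions. Put $k_u=k(\cdot-u)$.

### 2.2 Policies and Locally $\xi$-Greedy Thompson Sampling

A *policy* chooses $x^t$ from the past data and independent randomization. It may know $k$ and $\sigma$. Let $\mathcal F_t$ be the history of the first $t$ rounds, including the randomization.

A policy is *consistent* if $x^*$ almost surely equals a measurable function of the infinite history. This holds if its queries, or any estimates computed from its data, converge to $x^*$ almost surely. A rate $r_t\downarrow0$ is *attainable* if some policy satisfies
$$\limsup_{t\to\infty}\|x^t-x^*\|/r_t\le1\quad\text{almost surely.}$$

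We also study one particular policy.

> **Algorithm 1.** Fix $\xi\in(0,1)$ and radii $r_t\ge0$. In round $t$:
> 1. Draw $f_t$ from the posterior and let $a^t$ be its maximizer.
> 2. With probability $1-\xi$, query $a^t$. Otherwise query a uniform point of $B(a^t,r_t)\cap\mathcal X$.

For $r_t=1$ this is the algorithm of Basu and Ghosh, with an exact posterior and known hyperparameters. For $r_t=0$ it is plain Thompson Sampling.

### 2.3 Main Results

The following assumption is in force throughout.

**Assumption 1.** The sample paths are continuous, $k(u)<k(0)$ for $0<\|u\|\le1$, and $\mu$ has infinite support.

**Theorem 1.** *Let $h\in\mathcal H$ satisfy $h(u)=o(\|u\|^2)$ as $u\to0$. Under every consistent policy, almost surely, either $h(\cdot-x^*)$ vanishes on $\mathcal X$ or*
$$\sum_{t}h(x^t-x^*)^2=\infty .$$

We say that $\mathcal H$ has *unique continuation* if none of its nonzero elements vanishes on a nonempty open set.

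**Corollary 2.**

*(a) Under every consistent policy, almost surely $\sum_t\|x^t-x^*\|^p=\infty$ for all $p>0$. In particular, no polynomial rate is attainable.*

*(b) A policy with $x^t\to x^*$ almost surely exists if and only if $\mathcal H$ has unique continuation. Without it, every consistent policy has $P(x^t\to x^*)=0$.*

For smooth kernels, Theorem 1 has a converse.

**Theorem 3.** *Let $k$ be $C^\infty$, and let $r_t\downarrow0$ with $r_t\ge t^{-1/5}$ for large $t$. The rate $r_t$ is attainable if*
$$\sum_t\ \sup_{u\in K\cap B(0,\lambda r_t)}h(u)^2=\infty\tag{2}$$
*for every nonzero $h\in\mathcal H$, every closed orthant $K$ and every $\lambda>1$. The condition is also necessary if $P(x^*=v)>0$ for each vertex $v$ of $\mathcal X$, which holds whenever $\mu$ has a density.*

Thompson Sampling has a threshold of its own. Put
$$\theta_t=\frac{\log\log\log t}{\log\log t}.$$

**Theorem 4.** *Run Algorithm 1 with the RBF kernel $k(u)=\ell_0^2\exp(-\frac12\sum_iu_i^2/\ell_i^2)$.*

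*(a) Suppose $r_t\ge t^{-\gamma\theta_t}$ for some $\gamma\in(0,1/2)$ and all large $t$. Then almost surely $\|a^t-x^*\|=O(t^{-1/2+\eta})$ for every $\eta>0$, and so $\limsup\|x^t-x^*\|/r_t\le1$.*

*(b) For all radii and every $\gamma>1/2$, almost surely $\limsup t^{\gamma\theta_t}\|x^t-x^*\|=\infty$. If $r_t\le t^{-\gamma\theta_t}$ for large $t$, the same therefore holds for $a^t$.*

### 2.4 Discussion

Suppose that the queries of some policy obeyed (1), conditionally on almost every $f$. By Borel–Cantelli they would converge, which Corollary 2(b) rules out for Matérn kernels (Section 5.2). Suppose further that the constants and the starting time were uniform in $\epsilon$, as is needed to extract a rate from (1). Lemma 5 below would then give the rate $t^{-1/4+\eta}$, which Corollary 2(a) rules out for every kernel under Assumption 1. These conclusions include policies that truncate the kernel or estimate hyperparameters.

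Thus the exploration rounds cannot be removed. For the RBF kernel they can be moved to within $t^{-o(1)}$ of the maximizer, and Theorem 4 identifies the $o(1)$.

We do not use (1). Its proof requires the least eigenvalue of a matrix with bounded trace and growing dimension to stay away from zero, which is impossible. Theorem 4(a) with $r_t=1$ gives an independent proof of a polynomial rate for the proposals.

## 3 Preliminaries

The constants $c,C>0$ may change from line to line, and in almost sure statements they may be random. Standard facts on Gaussian measures are in Bogachev (1998).

The first lemma says that $\delta_\epsilon\ge c\epsilon^2$, even for rough paths and boundary maximizers.

**Lemma 5.** *Almost surely $x^*$ is unique, and there is $c>0$ such that $f(x^*)-f(x)\ge c\|x-x^*\|^2$ on $\mathcal X$.*

The next lemma is a Cameron–Martin theorem for a shift centered at the maximizer. Classical results on nonlinear shifts, such as Ramer (1974), assume differentiability, which is not available here.

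**Lemma 6.** *If $h\in\mathcal H$ and $h(u)=o(\|u\|^2)$, the law of $f+h(\cdot-x^*)$ is absolutely continuous with respect to $\Pi$.*

Let $P_g$ be the law of the history when the objective is a fixed function $g$.

**Lemma 7.** *Let $g,h\in C(\mathcal X)$. If $P_{g+h}(A)=0$, then $P_g\big(A\cap\{\sum_th(x^t)^2<\infty\}\big)=0$.*

Under any policy the posterior is Gaussian. Its covariance is represented on $\mathcal H$ by $(I+\sigma^{-2}\sum_{s\le t}k_{x^s}\otimes k_{x^s})^{-1}$. Hence, if $L$ is a linear combination of point values, or of derivatives when $k$ is smooth,
$$\operatorname{Var}(Lf\mid\mathcal F_t)=\sup_{h\in\mathcal E_t}(Lh)^2,\qquad \mathcal E_t=\Big\{h:\|h\|_{\mathcal H}^2+\sigma^{-2}\sum_{s\le t}h(x^s)^2\le1\Big\}.\tag{3}$$

Let $\hat f_t$ be the posterior mean and $V_t=E[\|f-\hat f_t\|_\infty\mid\mathcal F_t]$. Put $\tau_0=0$, and let $\tau_i$ be the first $t>\tau_{i-1}$ with $V_t\le8^{-i}$. When $\tau_i<\infty$, let $\hat x_i$ maximize $\hat f_{\tau_i}$.

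**Lemma 8.** *If a query sequence has $\sum_th(x^t)^2=\infty$ for every nonzero $h\in\mathcal H$, then $V_t\to0$ along it. Moreover, almost surely $\|\hat x_i-x^*\|\le2^{-i}$ for all large $i$ with $\tau_i<\infty$.*

In (2) the best point $u$ depends on $h$. The next lemma finds one sequence that serves every $h$ and tolerates errors in its placement.

**Lemma 9.** *Let $k$ and $r_t$ be as in Theorem 3 and assume (2). For each orthant $K$ and infinite arithmetic progression $\mathcal T\subset\mathbb N$, there are $u_t\in K$, $t\in\mathcal T$, with $\limsup\|u_t\|/r_t\le1$ and*
$$\sum_{t\in\mathcal T}h(u_t+e_t)^2=\infty$$
*for every nonzero $h\in\mathcal H$ and every sequence $e_t=O(t^{-2/9})$.*

The last lemma is an extrapolation bound in the spirit of Demanet and Townsend (2019).

**Lemma 10.** *Let $k$ be the RBF kernel and $n\ge3$. Split a cube $Q\subset\mathcal X$ of side $\rho$ into $M^d$ equal subcubes, where $M\ge4dn^2$. Suppose that $\|h\|_{\mathcal H}\le1$ and that each subcube contains a point where $|h|\le\rho^n/\sqrt{n!}$. Then, with $C$ depending only on $k$ and $d$,*
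$$\|h\|_{C^2(\mathcal X)}\le C^n/\sqrt{n!},\qquad \sup_Q\|\nabla h\|\le C^n\rho^{n-1}.$$

## 4 Proofs of the Main Results

### 4.1 Outline

Theorem 1 combines Lemmas 6 and 7. For Theorem 3, a local search follows a candidate, probes around that candidate reveal all of $f$, and the search is reset when the candidate proves wrong. In Theorem 4, queries at radius $t^{-\gamma\theta_t}$ reveal Taylor coefficients up to order about $n=1/(2\gamma\theta_t)$. The posterior variance far away is then about $1/n!$, and distant proposals stop when this falls below $1/\log t$.

### 4.2 Proof of Theorem 1

Let $\hat x$ be a function of the history that equals $x^*$ almost surely. Let $N$ be the set of $g\in C(\mathcal X)$ that have several maximizers or satisfy $P_g(\hat x=x^*(g))<1$. Then $\Pi(N)=0$. By Lemma 6, almost every $f$ satisfies
$$f^{(M)}:=f+Mh(\cdot-x^*(f))\notin N\qquad\text{for all }M\in\mathbb Z.$$

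Fix such an $f$ for which $h(\cdot-x^*(f))$ does not vanish on $\mathcal X$. Since $h(0)=0$, we can choose $M$ so that $x^*(f)$ does not maximize $f^{(M)}$. The event $\{\hat x=x^*(f)\}$ then has probability one under $P_f$ and zero under $P_{f^{(M)}}$. By Lemma 7, the series $\sum_th(x^t-x^*(f))^2$ diverges $P_f$-almost surely. $\blacksquare$

### 4.3 Proof of Corollary 2

(a) The space $\mathcal H_0$ has infinite dimension. For each $n\ge3$ it therefore contains a nonzero $h$ with $h(u)=O(\|u\|^n)$. Being entire, $h$ vanishes on no open set. Theorem 1 gives $\sum_t\|x^t-x^*\|^{2n}=\infty$ almost surely. Since $\mathcal X$ is bounded, this covers every $p$.

(b) Suppose that the zero set of some nonzero $h\in\mathcal H$ has nonempty interior $Z$. The countably many functions $u\mapsto h(b\pm u)$, $b\in Z\cap\mathbb Q^d$, belong to $\mathcal H$ and vanish near $0$.

For each $a\in\mathcal X$, one of these functions is not identically zero on $\mathcal X-a$. Otherwise the interior $U$ of $\mathcal X-a$ would satisfy $Z\pm U\subset Z$. Then $Z+(U-U)\subset Z$, which forces $Z=\mathbb R^d$. Applying Theorem 1 to the whole family shows that every consistent policy has $P(x^t\to x^*)=0$. As an almost surely convergent policy is consistent, none exists.

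Conversely, assume unique continuation and choose $\hat x_0$ arbitrarily. From time $\tau_i$ until $\tau_{i+1}$, follow a sequence that visits each point of a countable dense subset of $B(\hat x_i,2^{-i})\cap\mathcal X$ infinitely often. If this went on forever, $\sum_th(x^t)^2$ would diverge for every nonzero $h$. By Lemma 8, every $\tau_i$ is thus finite and $\hat x_i\to x^*$. Hence $x^t\to x^*$. $\blacksquare$

### 4.4 Proof of Theorem 3

**Necessity.** Let $r_t$ be attainable, and suppose that (2) fails for some $h\ne0$, $K$ and $\lambda$. By Corollary 2, $h$ vanishes on no open set and $\sum r_t^p=\infty$ for all $p$.

If $h$ had a lowest nonzero Taylor term at $0$, of degree $n$, the supremum in (2) would be at least $cr_t^{2n}$ and the series would diverge. So $h(u)=o(\|u\|^2)$. Let $v$ be the vertex with $\mathcal X-v\subset K$. On the event $\{x^*=v\}$ we have $\sum_th(x^t-x^*)^2<\infty$, contradicting Theorem 1.

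To check the vertex condition, let $\mu$ have a density. If a continuous functional on $C^1(\mathcal X)$ annihilates $\mathcal H$, its Fourier transform is entire and vanishes on a set of positive measure, so the functional is zero. Thus $\Pi$ has full support in $C^1(\mathcal X)$. Every function close to $\sum_i(2v_i-1)x_i$ in that space is maximized at $v$.

**The policy.** Split the rounds into residue classes modulo $2^d+1$. One class is for searching, and each orthant $K$ receives one class $\mathcal T_K$ for probing. The policy keeps a center $z\in\mathcal X$ and a level $j$, starting from an arbitrary center and $j=1$.

* *Search.* Let $G$ be the set of points of $B(z,2^{1-j})\cap\mathcal X$ whose coordinates are multiples of $2^{-j}/j$. Query each of them $\lceil2^{9j/2}/|G|\rceil$ times. Move $z$ to the one with the largest sample mean, increase $j$ by one, and repeat.
* *Probe.* For $t\in\mathcal T_K$, query the coordinatewise projection of $z+u_t$ onto $\mathcal X$, with $u_t$ from Lemma 9.
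* *Check.* At time $\tau_i$, if $\|z-\hat x_i\|>2^{-j}+2^{-i}$, abandon the current search and reset $(z,j)=(\hat x_i,i)$.

**There are finitely many resets.** We have $|G|\le(4j+1)^d$, and level $j$ is started at most $j+1$ times. The noise average assigned to a point of $G$ is Gaussian with variance at most $\sigma^2|G|2^{-9j/2}$. By Borel–Cantelli, for all large $j$, every completed sample mean at level $j$ has error at most $4^{-j}/j$.

Suppose that a search at such a level starts with
$$\|z-x^*\|\le2^{-j}.\tag{4}$$
The grid point $w$ nearest to $x^*$ lies in $G$. It agrees with $x^*$ in each coordinate where $x^*$ equals $0$ or $1$, and the other partial derivatives of $f$ vanish at $x^*$. Hence $f(x^*)-f(w)=O(4^{-j}/j^2)$. The next center therefore has gap $O(4^{-j}/j)$, and by Lemma 5 it is within $O(2^{-j}/\sqrt j)$ of $x^*$. So (4) passes from each sufficiently large level to the next.

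By Lemma 8, a sufficiently late reset establishes (4), and no later check can then fail. Thus there are finitely many resets.

**The center finds $x^*$.** After the last reset, the center moves by at most $2^{1-j}$ at level $j$, and that level ends by time $O(2^{9j/2})$. The center at time $t$ is therefore within $O(t^{-2/9})$ of a limit $z_\infty$.

Choose $K$ with $z_\infty+(K\cap B(0,1/2))\subset\mathcal X$. For $t\in\mathcal T_K$,
$$x^t=z_\infty+u_t+O(t^{-2/9}).$$
Lemma 9 and translation invariance give $\sum_th(x^t)^2=\infty$ for every nonzero $h\in\mathcal H$. By Lemma 8, every $\tau_i$ is finite. All late checks succeed, so $z_\infty=\lim\hat x_i=x^*$.

Finally, every query is within $(1+o(1))r_t+O(t^{-2/9})$ of $z_\infty$, and $t^{-2/9}=o(r_t)$. $\blacksquare$

### 4.5 Proof of Theorem 4

Each $f_t$ has marginal law $\Pi$. Fernique's theorem and Borel–Cantelli give $\|f_t\|_{C^3(\mathcal X)}\le\log t$ for large $t$. For fixed $\beta>0$ and $n=\lceil\beta/\theta_T\rceil$, Stirling's formula gives
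$$n!=(\log T)^{\beta+o(1)},\qquad C^n=(\log T)^{o(1)}.\tag{5}$$

**Part (a).** Fix $1<\beta<1/(2\gamma)$. Let $T=2^j$, $I_j=(T/2,T]$ and $\rho=1/\lceil T^{\gamma\theta_T}\rceil$. Then $\rho=T^{-o(1)}$ and $\rho^n=T^{-\beta\gamma+o(1)}$. For large $j$ we also have $\rho\le r_t$ on $I_j$.

Partition $\mathcal X$ into cubes of side $\rho$, and each cube into $j^d$ subcubes. Let $Q_j$ be the cube containing the most proposals $a^t$, $t\in I_j$. It contains at least $T\rho^d/2$ of them; call the first one $b_j$.

When $a^t$ lies in a cube, each of its subcubes receives $x^t$ with conditional probability at least $\xi(\rho/j)^d$. Apply Azuma's inequality to all subcubes. Almost surely, for large $j$, each subcube of $Q_j$ receives at least
$$\tfrac12\xi T\rho^d(\rho/j)^d-T^{2/3}=T^{1-o(1)}$$
queries by time $T$. For any $h\in\mathcal E_T$, each subcube thus contains a point where $|h|\le T^{-1/2+o(1)}\le\rho^n/\sqrt{n!}$. By Lemma 10 and (5), uniformly over $h\in\mathcal E_T$,
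$$\|h\|_{C^2(\mathcal X)}\le(\log T)^{-\beta/2+o(1)},\qquad\|\nabla h(b_j)\|\le T^{-\beta\gamma+o(1)}.\tag{6}$$

Now let $t\in I_{j+1}$ and $g_t=f_t-f$. Given $\mathcal F_{t-1}$, this is a centered Gaussian process with twice the posterior covariance. Consider its derivatives of order at most two at $b_j$ and on a grid of mesh $1/t$. Almost surely, for large $t$, none of these $O(t^d)$ variables exceeds $C\sqrt{\log t}$ conditional standard deviations in absolute value. Interpolating between grid points costs $O(t^{-1}\log t)$. Since $\mathcal E_{t-1}\subset\mathcal E_T$ and $\beta>1$, (3) and (6) yield
$$\|g_t\|_{C^2(\mathcal X)}\to0,\qquad\|\nabla g_t(b_j)\|\le T^{-\gamma}.$$

By Lemma 5 and the optimality of $a^t$, we have $c\|a^t-x^*\|^2\le g_t(a^t)-g_t(x^*)$. Expanding $g_t$ at $x^*$ and absorbing the second-order term gives
$$\|a^t-x^*\|\le C\|\nabla g_t(x^*)\|\le CT^{-\gamma}+o(1)\|b_j-x^*\|.$$
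Thus $D_j=\max_{t\in I_j}\|a^t-x^*\|$ satisfies $D_{j+1}\le C2^{-\gamma j}+o(1)D_j$, and so $D_j=O(2^{-\gamma j})$. The hypothesis on $r_t$ remains true as $\gamma$ increases towards $1/2$, which proves (a).

**Part (b).** Let $E$ be the event that $\|x^t-x^*\|=O(t^{-\gamma\theta_t})$. Choose $w\in\mathcal X$, as a function of $x^*$, with $|w_1-x_1^*|\ge1/2$. Let $A_t$ be the event that $x^t=a^t$ and $f_t(w)>f_t(x^*)+1$. On $A_t$, for large $t$,
$$1<f_t(x^t)-f_t(x^*)\le d\,\|x^t-x^*\|\log t.$$
So only finitely many $A_t$ occur on $E$.

Fix $1/(2\gamma)<\beta<1$, and let $n=\lceil\beta/\theta_t\rceil$ and $h(u)=u_1^nk(u)$. The standard orthonormal basis of $\mathcal H$ (Steinwart et al., 2006) gives $\|h\|_{\mathcal H}^2=\ell_0^2\ell_1^{2n}n!$. Also $h(0)=0$ and $|h(w-x^*)|\ge c2^{-n}$. Since $\theta_s$ is eventually decreasing, on $E$ we have
$$\sum_{s<t}h(x^s-x^*)^2\le C^n\sum_{s\ge1}s^{-2\beta\gamma},$$
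and the last series converges.

Given $f$ and $\mathcal F_{t-1}$, the variable $f_t(w)-f_t(x^*)$ is Gaussian. Insert a multiple of $h(\cdot-x^*)$ in (3). By (5), the variance is at least $(\log t)^{-\beta-o(1)}$ on $E$. The mean is bounded in absolute value by $2E[\|f\|_\infty\mid\mathcal F_{t-1}]$, a convergent martingale. Consequently, on $E$,
$$P(A_t\mid f,\mathcal F_{t-1})\ge\exp\big(-(\log t)^{\beta+o(1)}\big).$$
These probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many $A_t$ occur almost surely on $E$. Hence $P(E)=0$. $\blacksquare$

## 5 Examples

### 5.1 Every Subpolynomial Rate

Suppose that $\mu$ has all moments and that polynomials are dense in $L^2(\mu)$. This holds if $\mu$ has an exponential moment, as for the RBF and rational quadratic kernels. If all derivatives of $h\in\mathcal H$ vanish at $0$, its $\varphi$ is orthogonal to the polynomials, so $h=0$. For nonzero $h$, the terms in (2) are therefore at least $cr_t^{2n}$ for some $n$. By Theorem 3 and Corollary 2(a), a rate $r_t\ge t^{-1/5}$ is attainable exactly when
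$$\sum_tr_t^p=\infty\quad\text{for every }p>0.$$
For the RBF kernel this includes $r_t=t^{-\theta_t}$, which Algorithm 1 cannot attain.

### 5.2 No Convergence

Suppose that $\mu$ has a density bounded below by $c\exp(-\|\omega\|^\alpha)$ for some $\alpha<1$. Every Matérn kernel qualifies, and so do some $C^\infty$ kernels. By Ingham (1934), every ball supports a nonzero function whose Fourier transform is $O(\exp(-\|\omega\|^\alpha))$. Such a function belongs to $\mathcal H$.

Apply Theorem 1 to one such function for each closed rational ball avoiding $0$. It follows that the queries of every consistent policy are almost surely dense in $\mathcal X$.

### 5.3 A Logarithmic Rate

**Proposition 11.** *Let $d=1$ and $k(u)=\sum_{n\ge1}e^{-n}\cos(n^2u)$. There are absolute constants $c,C>0$ such that $C/\log t$ is attainable, while every consistent policy has $\limsup|x^t-x^*|\log t\ge c$ almost surely.*

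The proof uses two estimates of the kind studied for lacunary series by Mandelbrojt (1935).

*Proof.* Let $h\in\mathcal H$ have a nonzero component at frequency $q^2$. For $N\ge2q$, put
$$\Psi(\omega)=\prod_{n\le N,\,n\ne q}\Big(\cos\frac{\omega}{N^2}-\cos\frac{n^2}{N^2}\Big)\prod_{n>N}\cos\frac{\pi\omega}{2n^2}.$$
This is the Fourier transform of a signed measure on $[-3/N,3/N]$ with total variation at most $2^N$. It vanishes at $\pm n^2$ for all $n\neq q$.

We have $|\cos a-\cos b|\ge|a^2-b^2|/3$ on $[0,1]$ and $N!\ge(N/e)^N$. These give $|\Psi(q^2)|\ge c_q(3e^4)^{-N}$. Convolving $h$ with the measure leaves a single sinusoid, whose maximum modulus on an interval of length $1/N$ is at least $c_h|\Psi(q^2)|/N$. Therefore every sufficiently short interval $I$ satisfies
$$\sup_I|h|\ge c_he^{-C_0/|I|},$$
with $C_0$ absolute. This proves unique continuation, and it proves (2) for $r_t=2C_0/\log t$.

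For the lower bound, take
$$h(u)=\sum_{n\ge1}\frac{(-1)^nn^3}{\sinh\pi n}\sin(n^2u)\in\mathcal H.$$
Summing the residues of $z^{4m+1}/(\sin\pi z\,\sinh\pi z)$ gives the classical identity $\sum_n(-1)^nn^{4m+1}/\sinh\pi n=0$ for $m\ge1$. So every derivative of $h$ vanishes at $0$. Since $\|h^{(m)}\|_\infty\le C^{m+1}(m!)^2$, Taylor's theorem gives $|h(u)|\le C^{m+1}m!\,|u|^m$. Optimizing over $m$ yields $|h(u)|\le Ce^{-c_0/|u|}$. If $|x^t-x^*|\le c_0/\log t$ for all large $t$, the series in Theorem 1 converges. That event therefore has probability zero. $\blacksquare$

## 6 Conclusion

Polynomial almost sure rates are possible for the proposals of a GP optimization algorithm, but not for all of its queries. Unique continuation decides whether the queries can converge, and for smooth kernels the series (2) decides how fast. The results are asymptotic, and the upper bounds use the exact posterior. We have not settled the case $\gamma=1/2$ of Theorem 4, or the series test for nonsmooth kernels that have unique continuation.

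## References

- P. Aghion, P. Bolton, C. Harris and B. Jullien (1991). Optimal learning by experimentation. *Rev. Econ. Stud.* 58.
- K. Basu and S. Ghosh (2017). Adaptive rate of convergence of Thompson sampling for Gaussian process optimization. arXiv:1705.06808.
- V. Bogachev (1998). *Gaussian Measures*. AMS.
- X. Cai, S. Gomes and J. Scarlett (2021). Lenient regret and good-action identification in Gaussian process bandits. *ICML*.
- C. Dann, T. Lattimore and E. Brunskill (2017). Unifying PAC and regret. *NeurIPS*.
- L. Demanet and A. Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- G. Elfving (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- A. E. Ingham (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
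- N. Levinson and H. P. McKean (1964). Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. *Acta Math.* 112.
- J. Liu, Y. Li, R. Wang and L. F. Yang (2024). Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711.
- S. Mandelbrojt (1935). *Séries de Fourier et classes quasi-analytiques de fonctions*. Gauthier-Villars.
- B. Pearlmutter (2005). Bounds on query convergence. arXiv:cs/0511088.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- R. Ramer (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.
- M. Rothschild (1974). A two-armed bandit theory of market pricing. *J. Econ. Theory* 9.
- J. Scarlett (2018). Tight regret bounds for Bayesian optimization in one dimension. arXiv:1805.11792.
- I. Steinwart, D. Hush and C. Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory* 52.
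- S. Takeno and S. Iwazaki (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- A. Törn and A. Žilinskas (1989). *Global Optimization*. Springer.
- E. Vazquez and J. Bect (2010). Convergence properties of the expected improvement algorithm. arXiv:0712.3744.
- H. Wang, Y. Zheng, S. Wang and S. H. Ng (2026). Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925.
- D. Yarotsky (2013). Examples of inconsistency in optimization by expected improvement. arXiv:1109.1320.

## 7 Appendix

### Proof of Lemma 5

By Assumption 1, $\mathcal H_0$ separates the points of $\mathcal X$. For each $x$ and each direction $e$, some $h\in\mathcal H_0$ has $\partial_eh(x)\ne0$. Otherwise $\mu$ would be carried by $e^\perp$ and $k$ would be constant along $e$. By compactness, finitely many elements of $\mathcal H_0$ form an injective immersion $\psi:\mathcal X\to\mathbb R^m$. Thus $|\psi(x)-\psi(x')|\ge c\|x-x'\|$, where $|\cdot|$ is the Euclidean norm.

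Fix $g\in C(\mathcal X)$. Put $g_v=g+v^T\psi$ and $F(v)=\max g_v$. The function $F$ is convex and Lipschitz. By Alexandrov's theorem it is twice differentiable at almost every $v$, and at such a point
$$F(v+b)\le F(v)+b^T\nabla F(v)+C|b|^2\qquad\text{for all }b.$$
Any maximizer $z$ of $g_v$ has $\psi(z)=\nabla F(v)$. Since $g_v(x)+b^T\psi(x)\le F(v+b)$, optimizing over $b$ gives
$$g_v(z)-g_v(x)\ge|\psi(x)-\psi(z)|^2/(4C).$$
By Fubini, there is a fixed $v$ for which $f+v^T\psi$ almost surely has the stated growth. Its law is equivalent to $\Pi$ by the Cameron–Martin theorem. $\blacksquare$

### Proof of Lemma 6

Write $h_a=h(\cdot-a)$. Fix $c>0$, and let $A$ be the set of functions satisfying the growth inequality of Lemma 5 with this $c$. Partition $\mathcal X$ into cells of side $1/n$, and let $a_n(f)$ be the center of the cell containing $x^*(f)$. For a center $a$, put $A_a=A\cap\{a_n=a\}$.

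*Bounded overlap.* We claim that there is an $m$, independent of $n$, such that for every $g\in C(\mathcal X)$ and $s\in\{-1,1\}$,
$$\#\{a:g+sh_a\in A_a\}\le m.\tag{7}$$
Choose $\rho>0$ with $|h(u)|\le c\|u\|^2/100$ for $\|u\|\le2\rho$. Suppose that two centers $a,b$ counted in (7) are at a distance $D\in[2/n,\rho]$. Let $x$ and $x'$ maximize $g+sh_a$ and $g+sh_b$. Then $\|x-x'\|\ge D/2$, and both points are within $2D$ of both centers. Adding the two growth inequalities cancels $g$ and gives
$$cD^2/2\le2c\|x-x'\|^2\le4\sup_{\|u\|\le2D}|h(u)|\le16cD^2/100,$$
which is false. A cube of side $\rho$ therefore contains at most $2^d$ counted centers. This proves (7) with $m=(2\lceil1/\rho\rceil)^d$.

*Change of measure.* Let $\Lambda_a^\pm$ be the density of the law of $f\pm h_a$ with respect to $\Pi$. The Cameron–Martin formula gives $\Lambda_a^+\Lambda_a^-\ge\exp(-\|h\|_{\mathcal H}^2)$. For an open set $O\subset C(\mathcal X)$, (7) implies
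$$\sum_aE\big[1_{A_a}(f)\Lambda_a^+\big]=E\sum_a1_{A_a}(f+h_a)\le m,$$
$$\sum_aE\big[1_{A_a}(f)1_O(f+h_a)\Lambda_a^-\big]=E\Big[1_O(f)\sum_a1_{A_a}(f-h_a)\Big]\le m\,\Pi(O).$$
By Cauchy–Schwarz,
$$P\big(f\in A,\ f+h_{a_n(f)}\in O\big)\le m\,e^{\|h\|_{\mathcal H}^2/2}\sqrt{\Pi(O)}.$$

As $n\to\infty$, $h_{a_n(f)}\to h_{x^*}$ uniformly. Since $O$ is open, Fatou's lemma gives the same bound for $f+h_{x^*}$. By outer regularity, $P(f\in A,\ f+h_{x^*}\in N)=0$ whenever $\Pi(N)=0$. Now let $c\downarrow0$ and apply Lemma 5. $\blacksquare$

### Proof of Lemma 7

The density of $P_{g+h}$ with respect to $P_g$ on $\mathcal F_t$ is
$$\Lambda_t=\exp\Big(\sigma^{-2}\sum_{s\le t}h(x^s)\big(y^s-g(x^s)\big)-\tfrac12\sigma^{-2}\sum_{s\le t}h(x^s)^2\Big).$$
Its $P_g$-almost sure limit $\Lambda_\infty$ is the density of the absolutely continuous part of $P_{g+h}$. Hence $E_g[\Lambda_\infty1_A]\le P_{g+h}(A)=0$.

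Under $P_g$, the first sum is a martingale with predictable variation $\sigma^2\sum_sh(x^s)^2$. It converges almost surely where that variation is finite, so $\Lambda_\infty>0$ there. $\blacksquare$

### Proof of Lemma 8

The quantity $V_t$ depends only on $x^1,\dots,x^t$, and in the same way for adaptive and fixed designs. For the first claim we may therefore fix the sequence. The sets $\mathcal E_t$ are weakly compact and decrease to $\{0\}$. By (3), the posterior variance of each $f(x)$ tends to zero, so $f$ is measurable with respect to the infinite history. Martingale convergence in the Banach space $C(\mathcal X)$ gives $V_t\to0$.

For the second claim,
$$E\sum_i4^i\|f-\hat f_{\tau_i}\|_\infty1_{\{\tau_i<\infty\}}\le\sum_i2^{-i}<\infty.$$
Thus $\|f-\hat f_{\tau_i}\|_\infty=o(4^{-i})$ almost surely along the finite $\tau_i$. Lemma 5 gives $c\|\hat x_i-x^*\|^2\le2\|f-\hat f_{\tau_i}\|_\infty$. $\blacksquare$

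### Proof of Lemma 9

Split $\mathcal T$ into two arithmetic progressions $\mathcal T_1$ and $\mathcal T_2$. The terms of (2) are nonincreasing, so the series also diverges along every tail of $\mathcal T_1$.

*Step 1: one sequence for all $h$.* We combine the duality of Elfving (1952) with Maurey's sampling argument (Pisier, 1981). Fix $\phi\in\mathcal H$, $\eta>0$, $\lambda>1$ and $t_0$. Let $W_t$ be the convex hull of $\{\pm k_u:u\in K\cap B(0,\lambda r_t)\}$. Let $\mathcal S$ consist of the finite sums
$$\sum_{t\in\mathcal T_1,\ t>t_0}b_tw_t,\qquad w_t\in W_t,\quad b_t\ge0,\quad\sum b_t^2\le\eta^2.$$
This set is convex, and by (2) every nonzero continuous linear functional is unbounded above on it. By Hahn–Banach it is dense in $\mathcal H$.

Take an element of $\mathcal S$ within $\eta$ of $\phi$. Replace each $w_t$ by an independent random vector $\pm k_{u_t}$ with mean $w_t$. The expected squared change is at most $k(0)\eta^2$. Absorbing the signs, we obtain points $u_t\in K\cap B(0,\lambda r_t)$ and real $b_t$ with
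$$\Big\|\phi-\sum b_tk_{u_t}\Big\|_{\mathcal H}\le\big(1+\sqrt{k(0)}\big)\eta,\qquad\sum b_t^2\le\eta^2.$$

Repeat this on successive time intervals, with $\eta_i=1/i$ and $\lambda_i=1+1/i$. Let the targets $\phi_i$ visit each element of a countable dense set infinitely often, and set $u_t=0$ at unused times of $\mathcal T_1$. If $\sum_{\mathcal T_1}h(u_t)^2<\infty$, then $\langle h,\phi_i\rangle_{\mathcal H}=O(1/i)$, and so $h=0$. Also $\|u_t\|\le R_t$, where $R_t=\lambda_ir_t$ on the $i$-th interval. This sequence is nonincreasing, and $R_t/r_t\to1$.

*Step 2: errors in placement.* Put $\kappa=1/(100d)$. For $T=2^j$, let $Q_T=K\cap B(0,R_{2T})$ and $\delta=R_{2T}/\lceil T^\kappa\rceil$. On $\mathcal T_2\cap[T,2T)$, let $u_t$ cycle through the grid of mesh $\delta$ in $Q_T$. Again $\|u_t\|\le R_t$.

Suppose that $\sum_{\mathcal T}h(u_t+e_t)^2<\infty$. For $t\ge T$,
$$\|e_t\|/\delta=O(T^{\kappa-1/45})=o(1).$$
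Each grid point is used at least $cT^{1-d\kappa}$ times. So within $o(\delta)$ of each grid point there is a point where $|h|\le CT^{-(1-d\kappa)/2}$.

Let $x$ be within $\delta$ of $Q_T$, and let $m=100d$. Choose a block of $m^d$ adjacent grid points within $(m+1)\delta$ of $x$. After rescaling by $\delta$, the points just found are an $o(1)$ perturbation of a fixed tensor grid. Their values therefore control the coefficients of any polynomial of degree below $m$, with a uniform constant.

Apply this to the Taylor polynomial of $h$ at $x$. All derivatives of $h$ are bounded because $k$ is $C^\infty$, and $\delta^m=O(1/T)$. Hence
$$\delta\,\|\nabla h(x)\|\le C\big(T^{-(1-d\kappa)/2}+\delta^m\big)\le CT^{-(1-d\kappa)/2}.$$
For $t\in\mathcal T_1\cap[2T,4T)$ we have $u_t\in Q_T$, and therefore
$$|h(u_t+e_t)-h(u_t)|\le CT^{-1/2+d\kappa/2+\kappa-1/45}.$$
Since $d\kappa/2+\kappa\le3/200<1/45$, these differences are square summable. Thus $\sum_{\mathcal T_1}h(u_t)^2<\infty$, and Step 1 gives $h=0$. $\blacksquare$

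### Proof of Lemma 10

The spectral representation gives $|\partial^\alpha h|\le(\int\omega^{2\alpha}d\mu)^{1/2}\le C^{|\alpha|+1}\sqrt{|\alpha|!}$. Let $p$ be the Taylor polynomial of $h$ of degree $n-1$ at the center $z$ of $Q$. Then
$$|\partial^\alpha(h-p)(x)|\le C^n\|x-z\|^{n-|\alpha|}/\sqrt{n!},\qquad|\alpha|\le2.\tag{8}$$

Markov's polynomial inequality bounds each first derivative of $p$ on $Q$ by $2n^2\rho^{-1}\sup_Q|p|$. Since $M\ge4dn^2$, the oscillation of $p$ on a subcube is at most $\frac12\sup_Q|p|$. The hypothesis and (8) now give $\sup_Q|p|\le(C\rho)^n/\sqrt{n!}$.

Chebyshev's growth bound along lines through $z$ gives
$$\sup_{\mathcal X}|p|\le(4/\rho)^n\sup_Q|p|\le C^n/\sqrt{n!}.$$
Both claims follow from Markov's inequality, on $\mathcal X$ and on $Q$ respectively, together with (8). $\blacksquare$
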